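\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{note}[theo]{Note}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}
\title[Analytic signals from $N+1$ STFT measurements]{Phase retrieval of analytic signals from $N+1$ arbitrarily placed STFT measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Analytic signals of length $N$, the usual carriers of instantaneous frequency, depend on $N$ real parameters. Li, Wang and Han proved that a generic analytic signal is determined up to a sign by $3\lfloor N/2\rfloor+1$ suitably placed magnitudes of its short-time Fourier transform (STFT), and by $3N/2-1$ of them for even $N$ and analytic windows. We show that for $N\ge7$ the exact number is $N+1$. It is attained with a single window in each of their settings, and also for windows with much wider bands. Moreover, for a generic window in $\CC^N$ the placement is irrelevant: \emph{every} set of $N+1$ STFT magnitudes determines a generic analytic signal up to a sign, and no set of $N$ magnitudes does. In particular, the instantaneous frequency survives the erasure of all but $N+1$ entries of the spectrogram.
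\end{abstract}
\maketitle

\section{Introduction}

In phase retrieval (PR), a signal $\bz\in\CC^N$ has to be identified from the moduli of finitely many linear measurements. In ptychography and audio processing, these are samples of a short-time Fourier transform (STFT). For a window $\bw\in\CC^N$ and a separation parameter $0<L<N$, the samples are
\begin{equation}\label{stft}
\widehat y^{\bw}_{k,m}=\sum_{j=0}^{N-1}\bz_j\bw_{mL-j}e^{-2\pi\ii kj/N},\qquad 0\le k<N,\quad 0\le m<\lceil N/L\rceil,
\end{equation}
with subscripts read modulo $N$. We call each number $|\widehat y^{\bw}_{k,m}|$ an \emph{STFT measurement}.

A basic question is how many measurements are needed. For unstructured measurement vectors, $2d$ generic vectors determine almost every signal in $\CC^d$ \cite{BCE,HRWX}, and Xu \cite{Xu} recently proved that $2d-1$ vectors never do when $d\ge2$. The STFT vectors all come from one window, so the sufficiency results do not apply to them. Recovery from all $N^2$ STFT measurements was studied in \cite{BF}, and recovery of almost all signals with short windows in \cite{JEH}. Bendory, Cheng and Edidin \cite{BChE} showed that, for a generic window, fewer than $4N$ measurements determine a generic signal in $\CC^N$.

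This paper is about analytic signals in the sense of Marple \cite{Mar}. Throughout,
\[
n=\lfloor N/2\rfloor,
\]
and $\widehat\bz_k=\sum_j\bz_je^{-2\pi\ii kj/N}$ is the discrete Fourier transform (DFT). A signal $\bz$ is \emph{analytic} if $\widehat\bz_k=0$ for $n<k<N$, $\widehat\bz_0$ is real and, for even $N$, $\widehat\bz_n$ is real as well (see \cite[Proposition 2.1]{LWH}). These signals form a real vector space $\CC^N_A$ of dimension $N$. A window is \emph{$B$-bandlimited with band starting at $\iota$} if its DFT vanishes outside $\{\iota,\dots,\iota+B-1\}$.

Li, Wang and Han \cite[Theorem 1.1]{LWH} considered structured windows with $2\le B\le\lceil N/2\rceil+1$, under the assumption $\lceil N/L\rceil\ge3$. They proved that $3n+1$ STFT measurements determine a generic analytic signal up to a sign, and that $3n-1$ suffice if $N$ is even and the windows are analytic. To our knowledge these are the smallest counts in the literature for this problem. We find the optimal count, and we show that for a generic window it is attained by every choice of sampling points.

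\subsection{Main result}

\begin{defi}
A property holds for a \emph{generic} element of a real vector space if it holds outside the zero set of a real polynomial that does not vanish identically on that space. A set of measurements \emph{determines $\bz\in\CC_A^N$ up to a sign} if $\pm\bz$ are the only analytic signals with the same values of these measurements.
\end{defi}

The following statement collects Theorems \ref{first}, \ref{second} and \ref{third}.

\begin{theo}\label{main}
Let $N\ge7$ and $0<L<N$.
\begin{enumerate}
\item Let $1\le r\le n-2$ and $\lceil N/L\rceil\ge2r+1$. Let $\bw$ be any $B$-bandlimited window with band starting at $\iota$ such that
\begin{equation}\label{window}
B\le\lceil N/2\rceil+r,\qquad \widehat\bw_\iota\widehat\bw_{\iota+1}\cdots\widehat\bw_{\iota+r}\ne0.
\end{equation}
Then an explicitly chosen set of $N+1$ STFT measurements with window $\bw$ determines a generic analytic signal up to a sign.
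\item For a generic window $\bw\in\CC^N$, every set of $N+1$ STFT measurements at distinct points $(k,m)$ determines a generic analytic signal up to a sign.
\item For any set of at most $N$ STFT measurements, taken with any windows, a generic analytic signal is not determined up to a sign.
\end{enumerate}
\end{theo}

\begin{rem}
Parts (1) and (2) are the new results. Part (3) follows from a known parity argument and shows that both are optimal. Part (2) puts no condition on $L$. For $L=1$ it says that any $N^2-N-1$ of the $N^2$ entries of the spectrogram may be erased. A window whose DFT has a zero cannot have this property; see Remark \ref{zero}.
\end{rem}

The instantaneous frequency (IF) of $\bz$ is the sequence $(\arg\bz_k-\arg\bz_{k-1})\bmod2\pi$. The application to the IF given in \cite{LWH} improves accordingly.

\begin{prop}
The $N+1$ measurements in part (1) or part (2) of Theorem \ref{main} determine the IF of a generic analytic signal.
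\end{prop}
\begin{proof}
A generic analytic signal has no zero entry, and its IF is unchanged by a change of sign.
\end{proof}

\subsection{Comparisons with the existing results}

\begin{note}
The three main results of \cite{LWH} use one window if $B\le\lceil N/2\rceil$, four windows if $B=\lceil N/2\rceil+1$, and two windows in the analytic case. In each of them the first window satisfies \eqref{window} with $r=1$. Thus Theorem \ref{main}(1) with $r=1$ lowers all three counts to $N+1$ and removes the additional windows. Larger values of $r$ allow bandlimits up to $N-2$ when enough time positions are available. On the other hand, the extra measurements in \cite{LWH} give a reconstruction in closed form, whereas our results concern uniqueness only.
\end{note}

\begin{note}
The uniqueness proofs in \cite{BChE,LWH} are recursive and need sampling sets designed for the recursion. Theorem \ref{main}(2) covers sets on which no such recursion is available. Its closest relative is the theorem of Malikiosis \cite{Mal} that, for a generic window, any $N$ STFT samples \emph{with their phases} determine every signal. We use his method in Lemma \ref{minor}. Linear independence alone does not give phaseless uniqueness, and the additional work is done in Lemmas \ref{cross} and \ref{jac}.
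\end{note}

\begin{note}
Two of our tools come from the rigidity theory of frameworks. Lemma \ref{ext} adapts the treatment of vertices of degree three by Jackson, Jord\'an and Szabadka \cite{JJS} and Tanigawa \cite{Tan}. Lemma \ref{cert}(i) is the criterion of Connelly and Whiteley \cite{CW} in our setting, and its proof follows Connelly \cite{Con} and Gortler, Healy and Thurston \cite{GHT}. Lemma \ref{cert}(ii) is the real form of Xu's lower bound \cite{Xu}, which already implies Theorem \ref{main}(3) for odd $N$. Lemma \ref{flip} is a variant of a result of Beinert and Plonka \cite{BP}, in which the additional datum is the modulus of one coefficient.
\end{note}

\section{Preliminary}

Fix an integer $\iota$, and put $x_j=\widehat\bz_{n-j}$ for $0\le j\le n$ and $g_l=\widehat\bw_{\iota+l}$ for $l$ modulo $N$. This identifies $\CC_A^N$ with
\[
V=\{x\in\CC^{n+1}:\rho x\text{ is real}\},\qquad
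\rho x=\begin{cases}x_n,&N\text{ odd},\\(x_0,x_n),&N\text{ even}.\end{cases}
\]
For $p$ modulo $N$ and an $N$-th root of unity $a$, define the linear form
\begin{equation}\label{form}
\ell_{p,a}(x)=\sum_{j=0}^n g_{p-j}\,a^{p-j}x_j .
\end{equation}
Let $\omega=e^{2\pi\ii L/N}$. Fourier inversion turns \eqref{stft} into $N\widehat y^{\bw}_{k,m}=\sum_l\widehat\bz_{k+l}\widehat\bw_l\omega^{lm}$, so
\begin{equation}\label{dict}
N\,|\widehat y^{\bw}_{n-\iota-p,\,m}|=|\ell_{p,\omega^m}(x)|.
\end{equation}
We call $(p,a)$ a \emph{sample}, $p$ its \emph{row} and $a$ its \emph{shift}. Since $0\le mL<N$, distinct points $(k,m)$ give distinct samples. Changing $\iota$ adds the same constant to all rows.

Given a finite family $\cF$ of linear forms, we call $x'$ an \emph{$\cF$-twin} of $x$ if $|f(x')|=|f(x)|$ for all $f\in\cF$. The family determines $x$ \emph{up to a phase} if every twin is a unimodular multiple of $x$.

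We use two standard facts. First, the set of points that a finite family fails to determine is semialgebraic. Hence ``almost every'' and ``generic'' are equivalent in our uniqueness statements. Second, polar coordinates show the following.
\begin{itemize}
\item[(P)] A null subset of $\CC^k$ that is invariant under unimodular scalars meets each real hyperplane $\{x_j\in\RR\}$ in a null subset of that hyperplane.
\end{itemize}

\section{Main results}

From now on $N\ge7$.

\subsection{Several lemmas}

\begin{lem}\label{tri}
\textup{(i)} Let $f_i,f_i'\in\CC$ for $i=1,2,3$, with $f_1,f_2,f_3$ not collinear. Suppose that for each $\xi$ in a subset of $\CC$ of positive measure there is $\xi'\in\CC$ with $|\xi+f_i|=|\xi'+f_i'|$ for all $i$. Then $|f_i-f_j|=|f_i'-f_j'|$ for all $i,j$.

\textup{(ii)} Let $h_i,h_i'\in\CC$ for $i=1,2$, with $\Re h_1\ne\Re h_2$. Suppose that for infinitely many $\eta\in\RR$ there is $\eta'\in\RR$ with $|\eta+h_i|=|\eta'+h_i'|$ for both $i$. Then $|\Im h_i|=|\Im h_i'|$ for both $i$.
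\end{lem}

\begin{proof}
(i) Put $\Psi(\xi)=(|\xi+f_i|^2)_{i=1}^3$, and define $\Psi'$ in the same way from the $f_i'$. Each is the composition of $\xi\mapsto(\Re\xi,\Im\xi,|\xi|^2)$ with an affine map of $\RR^3$, which is invertible exactly when the three points are not collinear. The preimage of a plane under $\Psi$ is therefore null. So $\Psi'(\CC)$ does not lie in a plane, and it is a full paraboloid $\{F=0\}$. The polynomial $F\circ\Psi$ vanishes on a set of positive measure, hence identically. Thus $\Psi(-f_i)\in\Psi'(\CC)$. The $i$-th coordinate of this point is zero, so $\Psi(-f_i)=\Psi'(-f_i')$. This is the assertion.

(ii) The curve $\eta\mapsto(|\eta+h_1|^2,|\eta+h_2|^2)$ is a parabola. The primed curve is a parabola or lies in a line. The two curves share infinitely many points, so they coincide. The minimum of the $i$-th coordinate is $(\Im h_i)^2$ on the first and $(\Im h_i')^2$ on the second.
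\end{proof}

\begin{lem}\label{ext}
Let $\cF$ be a finite family of linear forms on $\CC^k$ for which almost every point has finitely many twins up to a phase. Let $f_1,f_2,f_3$ be linear forms on $\CC^k$ whose values at some point are not collinear. If $\cF\cup\{f_1-f_2,f_1-f_3,f_2-f_3\}$ determines almost every $x\in\CC^k$ up to a phase, then $\cF$ together with the three forms $\xi+f_i(x)$ determines almost every $(x,\xi)\in\CC^{k+1}$ up to a phase.
\end{lem}

\begin{proof}
For almost every $x$, the points $f_i(x)$ are not collinear and the $\cF$-twins of $x$ are represented, up to a phase, by finitely many points $x^{(0)}=x,x^{(1)},\dots,x^{(t)}$. Moreover, for each $j\ge1$ one of the three differences has different moduli at $x^{(j)}$ and at $x$. A twin of $(x,\xi)$ is a unimodular multiple of some $(x^{(j)},\xi')$. By Lemma \ref{tri}(i), for almost every $\xi$ only $j=0$ can occur. Then $\xi'$ and $\xi$ have the same distances from three non-collinear points, so $\xi'=\xi$. Fubini's theorem finishes the proof.
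\end{proof}

\begin{lem}\label{flip}
Let $r\ge1$. On the space of polynomials $P(t)=\sum_{l=0}^rc_lt^l$, let $\cF$ consist of the evaluations at $2r+1$ distinct points of the unit circle.

\textup{(i)} If $c_0c_r\ne0$, then $P$ has finitely many $\cF$-twins up to a phase, and their coefficients of degrees $0$ and $r$ are nonzero.

\textup{(ii)} If $f(P)=\sum_l\phi_lc_l$ with $|\phi_0|\ne|\phi_r|$, then $\cF\cup\{f\}$ determines almost every $P$ up to a phase.
\end{lem}

\begin{proof}
On the unit circle $|P|^2$ is a trigonometric polynomial of degree at most $r$, so $2r+1$ values determine it. Comparing zeros gives the classical description of the twins when $c_0c_r\ne0$ (cf.\ \cite{BP}). They are the unimodular multiples of $Q^*R$, where $P=QR$, $s=\deg Q$ and $Q^*(t)=t^s\overline{Q(1/\bar t)}$. This proves (i).

For (ii), parametrize $P$ by its leading coefficient and its zeros. It suffices to show, for each $1\le s\le r$, that the real polynomial identity
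\begin{equation}\label{QR}
|f(QR)|^2=|f(Q^*R)|^2
\end{equation}
cannot hold for all $Q$ and $R$ of degrees at most $s$ and $r-s$. Here $Q^*$ is formed with the fixed exponent $s$. Suppose it does hold. Reversing the order of the coefficients if necessary, we may assume $\phi_0\ne0$. Taking $Q=R=1$ gives $|\phi_s|=|\phi_0|$, so $s<r$.

Let $H(Q)$ be the functional $R\mapsto f(QR)$. Functionals with the same modulus are proportional, so $H(Q)\wedge H(Q^*)=0$ for all $Q$. The expression $H(Q_1)\wedge H(Q_2^*)$ is sesquilinear, and by polarization it vanishes identically. Thus $H$ has rank one, which gives $\phi_0\phi_{i+j}=\phi_i\phi_j$ for $i\le s$ and $j\le r-s$. With $\tau=\phi_1/\phi_0$ we get $\phi_s=\tau^s\phi_0$ and $\phi_{r-s}=\tau^{r-s}\phi_0$, and then $\phi_r=\tau^r\phi_0$. Hence $|\tau|=1$ and $|\phi_r|=|\phi_0|$, a contradiction.
\end{proof}

The last lemma transfers known arguments \cite{Con,CW,GHT,Xu} to our setting. We include the proof for completeness.

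\begin{lem}\label{cert}
Let $q=(q_1,\dots,q_M)$ consist of positive semidefinite quadratic forms on a real vector space $U$ of dimension $D\ge2$. Call $x$ determined if $q^{-1}(q(x))=\{\pm x\}$.

\textup{(i)} If some $x^*$ is determined and $dq$ is injective at $x^*$, then a generic $x$ is determined.

\textup{(ii)} If $M\le D$, then a generic $x$ is not determined.
\end{lem}

\begin{proof}
If $\sum q_i$ is degenerate, no point is determined. If $dq$ is nowhere injective, the constant rank theorem shows that a generic point is not determined. So in both parts we may assume that $\sum q_i$ is positive definite and that $dq_1,\dots,dq_D$ are independent at some point.

Let $\cQ$ be the symmetric bilinear map with $\cQ(x,x)=q(x)$. For $i>D$, choose a nonzero polynomial relation $F_i(q_1,\dots,q_D,q_i)=0$ of least degree in $q_i$, and put $\sigma_i(x)=\nabla F_i(q(x))\in\RR^M$. The $i$-th entry of $\sigma_i$ is not identically zero, so these $M-D$ vectors are generically independent. By the chain rule, $\sigma_i(x)\cdot\cQ(x,v)=0$ for all $x,v$. Since $\sigma_i(x)$ depends only on $q(x)$, the fiber $q^{-1}(q(x))$ lies in the subspace
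\[
K(x)=\{u\in U:\sigma_i(x)\cdot\cQ(u,v)=0\text{ for all }v\in U,\ i>D\}.
\]
Let $O$ be the nonempty Zariski open set on which $dq$ is injective, the $\sigma_i$ are independent and $\dim K(x)$ takes its least value $\delta$. If $\delta=1$, every point of $O$ is determined. We claim that if $\delta\ge2$, no point of $O$ is determined.

Fix $x\in O$, write $K=K(x)$, and let $u,u'\in K$. The $\sigma_i(x)$ span the orthogonal complement of $\cQ(x,U)$, so $\cQ(u,u')=\cQ(x,y)$ for some $y\in U$. Move $x$ with velocity $v$, move $u$ smoothly so that it stays in $K(x)$, and keep $u'$ and $y$ fixed. Differentiating $\sigma_i\cdot\cQ(u,u')=0$ and $\sigma_i\cdot\cQ(x,y)=0$ gives
\[
\dot\sigma_i\cdot\cQ(u,u')=-\sigma_i\cdot\cQ(\dot u,u')=0,\qquad
\dot\sigma_i\cdot\cQ(x,y)=-\sigma_i\cdot\cQ(v,y).
\]
The left sides are equal and $v$ is arbitrary, so $y\in K$. Hence $q(K)$ lies in the $\delta$-dimensional space $\cQ(x,K)$.

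It follows that $u\mapsto q(u)/\sum q_i(u)$ maps the real projective space of $K$ smoothly into an affine space of the same dimension $\delta-1\ge1$. The image is compact, so the map is not onto. By the mod $2$ degree theorem \cite[\S4]{Mil}, each regular value has an even number of preimages. The line $\RR x$ is a regular point, because $\cQ(x,\cdot)$ is injective. It therefore cannot be the only preimage of its image. After rescaling we obtain $u\ne\pm x$ with $q(u)=q(x)$, which proves the claim.

In (i), $q$ is proper and is injective near $x^*$, so all points near $x^*$ are determined. Some of them lie in $O$, whence $\delta=1$. In (ii) there are no $\sigma_i$, so $\delta=D\ge2$.
\end{proof}

\subsection{The first main result: the bandlimited window case}

Assume \eqref{window}, and normalize $g_0=1$. If $r\le p<j\le n$, then $B\le p-j+N<N$, so $g_{p-j}=0$. Consequently the rows $r,\dots,n+1$ have the triangular structure that was exploited in \cite{LWH}:
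\begin{equation}\label{rows}
\begin{aligned}
\ell_{p,a}(x)&=x_p+g_1a\,x_{p-1}+g_2a^2x_{p-2}+\dots+g_pa^px_0\qquad(r\le p\le n),\\
\ell_{n+1,a}(x)&=g_1a\,x_n+g_2a^2x_{n-1}+\dots+g_{n+1}a^{n+1}x_0 .
\end{aligned}
\end{equation}
In \cite{LWH} each new coordinate is found as the intersection of three circles. We use two circles, which leaves a binary choice in each row. We then show that one surplus measurement at the end settles all these choices.

\begin{theo}\label{first}
Let $1\le r\le n-2$, let $\bw$ satisfy \eqref{window}, and let $\cT$ be any set of $2r+1$ shifts. Then a generic analytic signal is determined up to a sign by $N+1$ measurements of the following form:
\begin{itemize}
\item $|\ell_{r,a}|$ for all $a\in\cT$;
\item $|\ell_{p,a_p}|$ and $|\ell_{p,b_p}|$ for $r<p\le n$;
\item $|\ell_{n+1,a_{n+1}}|$, only if $N$ is odd.
\end{itemize}
The shifts $a_p,b_p\in\cT$ depend only on $\bw$ and $\cT$, and they are specified in the proof.
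\end{theo}

\begin{proof}
We always take $a_p\ne b_p$. For $r\le p\le n$, let $\cF_p$ consist of the forms chosen in rows $r,\dots,p$. They are forms in $x_0,\dots,x_p$. Put $\gamma=g_2/g_1^2$ and, for $r<p\le n$,
\begin{equation}\label{dp}
d_p=\frac{\ell_{p,a_p}-\ell_{p,b_p}}{g_1(a_p-b_p)}=x_{p-1}+g_1\gamma(a_p+b_p)x_{p-2}+\cdots.
\end{equation}
For odd $N$, put $d_{n+1}=\ell_{n+1,a_{n+1}}/(g_1a_{n+1})$. It has the same expansion with $b_{n+1}:=0$.

\medskip\noindent\textbf{Step 1: Finiteness and the inductive step.}
Almost every $x\in\CC^{p+1}$ has finitely many $\cF_p$-twins $x'$ up to a phase, and all of them have $x'_0\ne0$. For $p=r$ this is Lemma \ref{flip}(i), with $c_l=g_lx_{r-l}$. For $p>r$ the two measurements in row $p$ are unequal for almost every $x$. Once $x_0',\dots,x'_{p-1}$ are fixed, $x_p'$ then lies on two circles of different radii, and so takes at most two values.

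Consider the statement
\begin{itemize}
\item[$(D_p)$] $\cF_p\cup\{d_{p+1}\}$ determines almost every $x\in\CC^{p+1}$ up to a phase.
\end{itemize}
For $p>r$, the forms $\ell_{p,a_p}$, $\ell_{p,b_p}$ and $d_{p+1}$ can be written as $x_p+f_i(x_0,\dots,x_{p-1})$, $i=1,2,3$. The difference $f_1-f_2$ is a nonzero multiple of $d_p$. Evaluating the $f_i$ at $(0,\dots,0,1)$ and using Lemma \ref{ext}, we see that $(D_{p-1})$ implies $(D_p)$ provided that
\begin{equation}\label{nc}
a_p,\quad b_p,\quad\gamma(a_{p+1}+b_{p+1})\quad\text{are not collinear.}
\end{equation}

If $\gamma=0$, we use one pair with $a_p\ne-b_p$ in all rows $r<p\le n$, and \eqref{nc} holds. If $\gamma\ne0$, then \eqref{nc} can be met whatever $a_p$ and $b_p$ are. Indeed, three distinct shifts are not collinear, and neither are their three pairwise sums. So one of the three pairs is a valid choice for row $p+1$ if $p<n$, and one of the three shifts is a valid choice if $p=n$.

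\medskip\noindent\textbf{Step 2: The start of the induction.}
In the coordinates $c_l=g_lx_{r-l}$, the extreme coefficients of $d_{r+1}$ are
\[
\phi_0=1,\qquad\phi_r=\frac{g_{r+1}}{g_1g_r}\cdot\frac{a^{r+1}-b^{r+1}}{a-b},\qquad(a,b)=(a_{r+1},b_{r+1}).
\]
If some pair in $\cT$ gives $|\phi_r|\ne1$, we choose it, and Lemma \ref{flip}(ii) gives $(D_r)$. If $\gamma=0$, then $r=1$ and $\phi_r=0$ for every pair, so this is compatible with Step 1.

Suppose instead that $|\phi_r|=1$ for all pairs, and put $c=|g_1g_r/g_{r+1}|^2$. For each $a\in\cT$, the $2r$ quotients $b/a$ with $b\in\cT\setminus\{a\}$ are then all the zeros of the monic polynomial
\[
(1+t+\dots+t^r)^2-ct^r .
\]
So the set $a^{-1}\cT$ does not depend on $a$, and it is a group of order $2r+1$. The polynomial therefore equals $1+t+\dots+t^{2r}$. Comparing the coefficients of $t$ gives $r=1$ and $c=1$. Thus $|\gamma|=1$, and the three shifts have the same cube.

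In this case choose $a_2,b_2$ arbitrarily. We have $d_3=x_2+g_1\alpha x_1$ with $\alpha=\gamma(a_3+b_3)$. The three possible values of $\alpha$ form an equilateral triangle on the unit circle, and the points $a_2,b_2,a_2+b_2$ do not. Choose $a_3,b_3$ so that $\alpha\notin\{a_2,b_2,a_2+b_2\}$. Then \eqref{nc} holds for $p=2$. The only points at distance $1$ from both $a_2$ and $b_2$ are $0$ and $a_2+b_2$, so $|\alpha-a|\ne1$ for some $a\in\{a_2,b_2\}$. The form
\[
d_3-\ell_{2,a}=g_1(\alpha-a)c_0-g_1\gamma a^2c_1
\]
then satisfies the hypothesis of Lemma \ref{flip}(ii), and Lemma \ref{ext} gives $(D_2)$.

Since $N\ge7$ and $r\le n-2$, in all cases the induction reaches $(D_n)$ for odd $N$ and $(D_{n-2})$ for even $N$.

\medskip\noindent\textbf{Step 3: Odd $N$.}
The forms in $(D_n)$ are, up to nonzero constants, the measured ones. By (P), almost every $x\in V$ is determined up to a phase. As $x_n$ is real and nonzero, a twin in $V$ equals $\pm x$.

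\medskip\noindent\textbf{Step 4: Even $N$.}
Row $n$ has not been used yet, and we choose its shifts with $a_n\ne-b_n$. Write a point of $V$ as $(u,\xi,\eta)$ with $u\in\RR\times\CC^{n-2}$, $\xi=x_{n-1}\in\CC$ and $\eta=x_n\in\RR$. The forms in rows $n-1$ and $n$ are
\[
\xi+f_i(u)\quad\text{and}\quad\eta+h_i(u,\xi),\qquad i=1,2.
\]
The coefficients of $\xi$ in $h_1,h_2$ are $e_1=g_1a_n$ and $e_2=g_1b_n$. They are linearly independent over $\RR$.

By Step 1, $(D_{n-2})$ and (P), almost every $u$ has a finite set $S$ of $\cF_{n-2}$-twins in $\RR\times\CC^{n-2}$, among which only $\pm u$ have the same value of $|f_1-f_2|$ as $u$. Also, $f_1-f_2$ involves the free complex variable $x_{n-2}$, so almost every $u$ satisfies
\begin{equation}\label{axis}
\Im\big(e_i(f_1(u)-f_2(u))\big)\ne0,\qquad i=1,2.
\end{equation}
Fix such a $u$. For $u'\in S$ and $\varepsilon_1,\varepsilon_2\in\{\pm1\}$, the equations
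\[
\Im h_i(u',T\xi)=\varepsilon_i\,\Im h_i(u,\xi),\qquad i=1,2,
\]
define a real affine map $T:\CC\to\CC$. There are finitely many such maps. Hence almost every $\xi$ has the following properties:
\begin{itemize}
\item[(a)] $|\xi+f_1(u)|\ne|\xi+f_2(u)|$ and $\Re h_1(u,\xi)\ne\Re h_2(u,\xi)$;
\item[(b)] each of the equations $|T\xi+f_i(u')|=|\xi+f_i(u)|$ that holds at $\xi$ holds on all of $\CC$.
\end{itemize}
Fix such a $\xi$. By (a), only finitely many pairs $(u',\xi')$ match the measurements in rows $r,\dots,n-1$. By Lemma \ref{tri}(ii), for all but finitely many $\eta$, every twin $(u',\xi',\eta')\in V$ of $(u,\xi,\eta)$ satisfies $\xi'=T\xi$ for one of the maps $T$ belonging to $u'$.

Now (b) gives two identities. Evaluating them at $-f_1(u)$ and $-f_2(u)$, we get
\[
T(-f_i(u))=-f_i(u'),\qquad|f_1(u')-f_2(u')|=|f_1(u)-f_2(u)|.
\]
Thus $u'=\pm u$. Replacing the twin by its negative if necessary, we may assume $u'=u$. Then $T$ fixes $-f_1(u)$ and $-f_2(u)$. If $\varepsilon_i=-1$, then $\Im h_i(u,\cdot)$ vanishes at both points, contrary to \eqref{axis}. So $T$ is the identity and $\xi'=\xi$. Finally, the two measurements in row $n$ and (a) give $\eta'=\eta$. Fubini's theorem completes the proof.
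\end{proof}

\subsection{The second main result: the arbitrary sampling case}

Fix a set $\Lambda$ of $N+1$ samples. For $\lambda=(p_\lambda,a_\lambda)\in\Lambda$, write $\ell_\lambda$ for the form \eqref{form}, and take $0\le p_\lambda<N$. In this subsection $g_0,\dots,g_{N-1}$ are variables, and $\iota$ is at our disposal. The forms need not have a triangular structure. Instead, we use induction along subspaces of $V$ on which more and more of the measurements vanish.

Call $\iota$ \emph{admissible} if the rows $p_0\le\dots\le p_N$ of the samples in $\Lambda$ satisfy $p_j\ge j$ for $0\le j\le n$. An admissible $\iota$ exists. Indeed, if row $p$ contains $\mu_p$ samples, the periodic sequence $\mu_p-(N+1)/N$ has mean zero. Start the numbering of the rows just after a maximum of its partial sums. Then $\mu_0+\dots+\mu_{j-1}\le j(N+1)/N<j+1$ for $j<N$, so $p_j\ge j$.

Let $\ell_\lambda^\circ$ be obtained from $\ell_\lambda$ by deleting the terms with $j>p_\lambda$. For a list $I$ of $e\le n+1$ distinct samples in $\Lambda$, let $[I]$ be the determinant of the coefficients of $x_0,\dots,x_{e-1}$ in the forms $\ell_\lambda$, $\lambda\in I$. Define $[I]^\circ$ in the same way from the $\ell^\circ_\lambda$. Put $g^\epsilon=(\epsilon^lg_l)_{l=0}^{N-1}$, and give the variable $g_l$ the \emph{weight} $l^2$.

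\begin{lem}[cf.\ \cite{Mal}]\label{minor}
Let $\iota$ be admissible, and let $I$ have rows $p'_0\le\dots\le p'_{e-1}$. Then
\begin{equation}\label{eps}
[I](g^\epsilon)=\epsilon^{\sum_j(p_j'-j)}\big([I]^\circ(g)+O(\epsilon^N)\big),
\end{equation}
and the part of $[I]^\circ$ of lowest weight is a nonzero multiple of $\prod_jg_{p_j'-j}$. Consequently, for $g$ outside a complex hypersurface,
\begin{itemize}
\item[(G)] any $n+1$ of the forms $x_0$, $x_n$, $\ell_\lambda$ $(\lambda\in\Lambda)$ are linearly independent.
\end{itemize}
\end{lem}

\begin{proof}
Passing from $g$ to $g^\epsilon$ multiplies the coefficient of $x_j$ in $\ell_\lambda$ by $\epsilon^{p_\lambda-j}$ if $j\le p_\lambda$, and by $\epsilon^{p_\lambda-j+N}$ otherwise. This gives \eqref{eps}.

The term of $[I]^\circ$ belonging to a permutation $\tau$ is zero or has weight $\sum_j(p_j'-\tau(j))^2$. By the rearrangement inequality, this sum is least exactly when $\tau$ preserves each block of equal rows. Since $p_j'\ge p_j\ge j$, none of those terms has been deleted. They add up to $\prod_jg_{p_j'-j}$ times a unimodular constant and one Vandermonde determinant for each block. These determinants are nonzero because the shifts within a row are distinct.

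Hence $[I]\not\equiv0$. Translating the set of columns only renames the variables $g_l$ and rescales the forms. So every minor on consecutive columns is a nonzero polynomial. The column ranges $[0,n]$, $[1,n]$, $[0,n-1]$ and $[1,n-1]$ give (G).
\end{proof}

For $A\subset\Lambda$, let $\ker A\subset\CC^{n+1}$ be the common kernel of the $\ell_\lambda$ with $\lambda\in A$. If $|A|=n-1$ and $h,c_1,c_2,c_3\in\Lambda\setminus A$ are distinct, define the \emph{cross-ratio with base $A$}
\[
\chi(A;h,c_1,c_2,c_3)=\frac{[A,c_1,c_3]\,[A,c_2,h]}{[A,c_2,c_3]\,[A,c_1,h]}.
\]
It is a rational function of $g$. Under (G), it is the ordinary cross-ratio of the four forms restricted to the plane $\ker A$. In particular, if $x$ spans $\ker(A\cup\{h\})$ and $u\in\ker A\setminus\CC x$, then
\begin{equation}\label{ratio}
\text{the numbers }v_i=\frac{\ell_{c_i}(u)}{\ell_{c_i}(x)}\text{ are distinct, and }\frac{v_1-v_3}{v_2-v_3}=\chi.
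\end{equation}
For admissible $\iota$, define $\chi^\circ$ from the determinants $[\,\cdot\,]^\circ$. The powers of $\epsilon$ in \eqref{eps} cancel, so for $g$ outside a hypersurface
\begin{equation}\label{limit}
\lim_{\epsilon\to0}\chi(g^\epsilon)=\chi^\circ(g).
\end{equation}
Thus $\chi$ is nonconstant whenever $\chi^\circ$ is.

\begin{lem}\label{cross}
There are an admissible $\iota$ and a set $A^*\subset\Lambda$ of $n-1$ samples with the following property. For every $J\subset A^*$ and every $h\in\Lambda\setminus J$, some $\chi^\circ(A;h,c_1,c_2,c_3)$ with $A\supset J$ is nonconstant.
\end{lem}

\begin{proof}
We first find one nonconstant $\chi^\circ$, and let $A^*$ be its base. Start with any admissible $\iota$, and label the samples $0,\dots,N$ so that $p_0\le\dots\le p_N$.

\smallskip\noindent\textbf{Case I:} $p_i<p_{i+1}$ for some $1\le i\le N-2$.
Let $A^*$ consist of any $n-1$ samples other than $i-1,i,i+1,i+2$, and let $j$ of them have labels below $i-1$. Consider the cross-ratio
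\[
\frac{[A^*,i-1,i]^\circ\,[A^*,i+1,i+2]^\circ}{[A^*,i-1,i+1]^\circ\,[A^*,i,i+2]^\circ}.
\]
By Lemma \ref{minor}, the lowest weights of its numerator and denominator differ by
\[
(p_i-j-1)^2+(p_{i+1}-j)^2-(p_{i+1}-j-1)^2-(p_i-j)^2=2(p_{i+1}-p_i)\ne0.
\]
So it is nonconstant.

\smallskip\noindent\textbf{Case II:} $p_1=\dots=p_{N-1}$.
A row contains at most $N$ samples, so one or two samples lie outside this common row. Since $N-n\ge3$, we can choose $\iota$ anew so that the common row is some $p^*\in[n,N-1]$ and no sample lies in row $0$. This $\iota$ is admissible. Take $h$ outside row $p^*$, and take $A^*,c_1,c_2,c_3$ in row $p^*$. This is possible because $n+2\le N-1$.

In the coordinates $X_j=g_{p^*-j}x_j$, a form of row $p^*$ is a constant times the value of $\sum_jX_jt^j$ at $t=a_\lambda^{-1}$. For $i=1,2$, let $X^{(i)}_j$ be the coefficients of $\prod_{\lambda\in A^*\cup\{c_i\}}(1-a_\lambda t)$. Then $\chi^\circ(A^*;h,c_1,c_2,c_3)$ is a nonzero constant times $E_2/E_1$, where
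\[
E_i=\sum_{j=0}^{\min(p_h,n)}a_h^{p_h-j}X_j^{(i)}\,\frac{g_{p_h-j}}{g_{p^*-j}}.
\]
The Laurent monomials in this sum are distinct, and both $j=0$ and $j=1$ occur. Since $X_0^{(1)}=X_0^{(2)}=1$ and $X_1^{(1)}\ne X_1^{(2)}$, the quotient $E_2/E_1$ is nonconstant.

\smallskip
Now let $J\subset A^*$ and $h\notin J$. Choose $I\supset J\cup\{h\}$ with $|I|=n+1$, and choose $c\in\Lambda\setminus I$. Work over the field $\CC(g)$, modulo the span of the forms $\ell_\lambda^\circ$ with $\lambda\in J$. For $\lambda\notin I$ write $\ell_\lambda^\circ=\sum_{i\in I\setminus J}T_{\lambda i}\ell_i^\circ$. All $T_{\lambda i}$ are nonzero by Lemma \ref{minor}. Rescaling the forms does not change cross-ratios, and a suitable rescaling replaces $T_{\lambda i}$ by
\[
\frac{T_{\lambda i}T_{ch}}{T_{\lambda h}T_{ci}}.
\]
This quotient is $1$ if $\lambda=c$ or $i=h$. Otherwise it is $\chi^\circ(I\setminus\{h,i\};h,c,\lambda,i)$. If all these quotients were constant, then every $\chi^\circ$ whose base contains $J$ would be constant. This contradicts the choice of $A^*$.
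\end{proof}

Fix $\iota$ and $A^*$ as in Lemma \ref{cross}, and put
\[
\nu=\lceil N/2\rceil-1,\qquad V_J=V\cap\ker J,\qquad q=(|\ell_\lambda|^2)_{\lambda\in\Lambda}.
\]
The differential of $|\ell_h|^2$ vanishes wherever $\ell_h$ does. The next lemma says that the other measurements make up for this loss.

\begin{lem}\label{jac}
Let $J\subset A^*$ with $|J|<\nu$, and let $h\in\Lambda\setminus J$. For generic $g$, the differential of $q|_{V_J}$ is injective at a generic point of $V_{J\cup\{h\}}$.
\end{lem}

\begin{proof}
\textbf{Step 1: Complexification.}
Let $g'\in\CC^N$ be a second set of variables, and put $\ell'_\lambda(y)=\sum_jg'_{p_\lambda-j}\bar a_\lambda^{\,p_\lambda-j}y_j$. Let
\[
W_J=\{(x,y)\in\CC^{n+1}\times\CC^{n+1}:\rho x=\rho y,\ \ell_\lambda(x)=\ell'_\lambda(y)=0\text{ for }\lambda\in J\}.
\]
When $g'=\bar g$, the embedding $x\mapsto(x,\bar x)$ identifies $W_J$ with the complexification of $V_J$, and $q$ extends to $\tilde q(x,y)=(\ell_\lambda(x)\ell'_\lambda(y))_\lambda$.

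It suffices to find, for all $(g,g')$ outside a complex hypersurface $\{F=0\}$, one point of $W_{J\cup\{h\}}$ at which the differential of $\tilde q|_{W_J}$ is injective. Indeed, $F(g,\bar g)$ is not identically zero. When $F(g,\bar g)\ne0$, some maximal minor of the Jacobian is then a nonzero polynomial on $W_{J\cup\{h\}}$, and hence on its real form $V_{J\cup\{h\}}$. We may assume (G) for both families of forms.

\medskip\noindent\textbf{Step 2: The choice of the point.}
By Lemma \ref{cross}, choose $\chi=\chi(A;h,c_1,c_2,c_3)$ with $A\supset J$ and $\chi^\circ$ nonconstant. Since $(n-1)+4+(\nu-1)=N+1$, there is a set $A'\supset J$ of $\nu-1$ samples such that $A'\setminus J$ is disjoint from $A\cup\{h,c_1,c_2,c_3\}$. Let $x$ span $\ker(A\cup\{h\})$, normalized by $x_0=1$, and put $s=x_n\ne0$. By (G), there is a unique $y$ with
\begin{equation}\label{ydef}
\rho y=\rho x,\qquad\ell'_\lambda(y)=0\quad(\lambda\in A'\cup\{h\}).
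\end{equation}
Then $(x,y)\in W_{J\cup\{h\}}$. We claim that, outside a hypersurface of pairs $(g,g')$,
\begin{equation}\label{nonzero}
\ell_\lambda(x)\ne0\quad(\lambda\notin A\cup\{h\}),\qquad\ell'_\lambda(y)\ne0\quad(\lambda\notin A'\cup\{h\}).
\end{equation}
The first assertion follows from (G), and so does the second if $N$ is odd.

Let $N=2n$. By Cramer's rule, $\pm s$ is the minor of $A\cup\{h\}$ on the columns $[0,n-1]$ divided by its minor on the columns $[1,n]$. The scaling in the proof of Lemma \ref{minor} gives
\begin{equation}\label{sscale}
s(g^\epsilon)=\epsilon^nR_g(\epsilon^{2n}),
\end{equation}
where $R_g$ is a nonzero rational function. Hence $s(g^\epsilon)$ tends to $0$ or $\infty$ as $\epsilon\to0$. In particular, $s$ is a nonconstant function of $g$. By \eqref{ydef}, $y=y^{(0)}+sy^{(1)}$, where $y^{(0)}$ and $y^{(1)}$ depend only on $g'$ and satisfy $\rho y^{(0)}=(1,0)$ and $\rho y^{(1)}=(0,1)$. By (G), $\ell'_\lambda(y^{(0)})\ne0$ for $\lambda\notin A'\cup\{h\}$. So $\ell'_\lambda(y)$ is not identically zero in $(g,g')$, which proves \eqref{nonzero}.

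\medskip\noindent\textbf{Step 3: Kernel vectors.}
Suppose that $(\dot x,\dot y)\in W_J$ is a nonzero vector in the kernel of the differential at $(x,y)$. Then
\[
\ell_\lambda(\dot x)\ell'_\lambda(y)+\ell_\lambda(x)\ell'_\lambda(\dot y)=0\qquad(\lambda\in\Lambda).
\]
By \eqref{nonzero} and the definition of $W_J$, we get $\dot x\in\ker A$, $\ell'_\lambda(\dot y)=0$ for $\lambda\in A'$, and
\begin{equation}\label{kernel}
\frac{\ell_{c_i}(\dot x)}{\ell_{c_i}(x)}=-\frac{\ell'_{c_i}(\dot y)}{\ell'_{c_i}(y)},\qquad i=1,2,3.
\end{equation}
If $\dot x=tx$, then $\dot y+ty$ is annihilated by $\nu+2\ge n+1$ of the forms $\ell'_\lambda$, so $\dot y=-ty$. Then $\rho\dot x=\rho\dot y$ forces $t=0$, and the vector is zero. Therefore $\dot x\notin\CC x$.

If $N$ is odd, then $|A'|=n-1$. By \eqref{ratio}, the three numbers in \eqref{kernel} are distinct, so $\dot y\notin\CC y$. Applying \eqref{ratio} to both families shows that $\chi(g)$ equals a cross-ratio of the forms $\ell'_\lambda$ with base $A'$. The latter depends only on $g'$. As $\chi$ is nonconstant, this confines $(g,g')$ to a hypersurface, and the odd case is proved.

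\medskip\noindent\textbf{Step 4: Even $N$.}
Now the forms $\ell'_\lambda$ with $\lambda\in A'$ have a three-dimensional common kernel. On it, the coordinates of index $0$ and $n$ can be written as $\sum_i\alpha_i\ell'_{c_i}$ and $\sum_i\beta_i\ell'_{c_i}$. The coefficients depend only on $g'$, and $\beta_i\ne0$ by (G). Define polynomials in $t$ by
\[
\kappa_i(t)=(\beta_i-t\alpha_i)\,\ell'_{c_i}(y^{(0)}+ty^{(1)}),\qquad i=1,2,3.
\]
Then $\kappa_i(0)\ne0$. Also $\sum_i\kappa_i(t)=0$, because $\rho(y^{(0)}+ty^{(1)})=(1,t)$. From $\rho\dot x=\rho\dot y$ and \eqref{kernel} we obtain
\[
\dot x_n-s\dot x_0+\sum_i\kappa_i(s)\frac{\ell_{c_i}(\dot x)}{\ell_{c_i}(x)}=0.
\]
This linear equation is satisfied by $x$ as well as by $\dot x$, so it holds on the whole plane $\ker A$. Apply it to the vector $u\in\ker A$ with $\rho u=(0,1)$. With $v_i=\ell_{c_i}(u)/\ell_{c_i}(x)$, which depends only on $g$, we get
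\begin{equation}\label{bad}
1+\sum_i\kappa_i(s)v_i=0.
\end{equation}
The left side is a rational function of $(g,g')$. It remains to show that it is not identically zero.

Suppose that it is, and fix $g'$ satisfying (G). Let $\zeta=e^{2\pi\ii/N}$, so that $\zeta^n=-1$. By \eqref{form}, replacing $g$ by $g^\zeta$ replaces $x$ by $(\zeta^jx_j)_j$ and $u$ by $-(\zeta^ju_j)_j$. It therefore changes the signs of $s$ and of all $v_i$. Subtracting the resulting identity from \eqref{bad} gives
\[
\sum_iK_i(s)v_i=0,\qquad K_i(t)=\kappa_i(t)+\kappa_i(-t).
\]
Here $\sum_iK_i=0$ and $K_1(0)\ne0$. By \eqref{ratio}, it follows that $\chi=\mathcal R(s)$ for the fixed rational function $\mathcal R=-K_2/K_1$. Now replace $g$ by $g^\epsilon$ and let $\epsilon\to0$. By \eqref{limit} and \eqref{sscale}, we get $\chi^\circ(g)\in\{\mathcal R(0),\mathcal R(\infty)\}$ for all $g$ outside a hypersurface. Hence $\chi^\circ$ is constant, a contradiction.
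\end{proof}

\begin{theo}\label{second}
For a generic window $\bw\in\CC^N$ and every set $\Lambda$ of $N+1$ samples, the measurements $|\ell_\lambda|$, $\lambda\in\Lambda$, determine a generic analytic signal up to a sign.
\end{theo}

\begin{proof}
There are finitely many sets $\Lambda$, and $\bw\mapsto g$ is a linear isomorphism for each $\iota$. So it suffices to treat one $\Lambda$ and generic $g$. Write $A^*=\{\lambda_1,\dots,\lambda_{n-1}\}$. If $N$ is odd, let $\lambda_n$ be any further sample in $\Lambda$. For $0\le k\le\nu$, put $U_k=V_{\{\lambda_1,\dots,\lambda_k\}}$. We prove by descending induction on $k$ that $q$ determines a generic point of $U_k$, up to a sign, among the points of $U_k$. The case $k=0$ is the theorem.

Let $k=\nu$. If $N$ is odd, (G) shows that $U_\nu$ is a real line on which $q$ is not identically zero, and the assertion is clear. If $N$ is even, $\rho$ identifies $U_\nu=V_{A^*}$ with $\RR^2$. Lemma \ref{cross} provides a nonconstant cross-ratio $\chi$ with base $A^*$, and $\chi(g)\notin\RR$ for generic $g$. By (G), the four forms that define it restrict to nonzero multiples of $x_0+\tau_ix_n$, $i=1,\dots,4$. Their squared moduli on $U_\nu$ are positive multiples of
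\[
x_0^2+2\Re(\tau_i)\,x_0x_n+|\tau_i|^2x_n^2 .
\]
The cross-ratio of the $\tau_i$ is not real, so they lie on no circle or line. Hence the vectors $(1,2\Re\tau_i,|\tau_i|^2)$ span $\RR^3$. Thus $q$ determines $x_0^2$, $x_0x_n$ and $x_n^2$, as required.

Assume the assertion for some $k\ge1$, and take a generic $x^*\in U_k$. A twin of $x^*$ in $U_{k-1}$ is annihilated by $\ell_{\lambda_k}$. So it lies in $U_k$ and equals $\pm x^*$. By Lemma \ref{jac}, the differential of $q|_{U_{k-1}}$ is injective at $x^*$. Lemma \ref{cert}(i) now gives the assertion for $k-1$.
\end{proof}

\subsection{The third main result: the lower bound}

\begin{theo}\label{third}
Let $f_1,\dots,f_M$ be any linear forms on $\CC^N$, with $M\le N$. Then a generic analytic signal $\bz$ is not determined up to a sign by $|f_1(\bz)|,\dots,|f_M(\bz)|$.
\end{theo}

\begin{proof}
Apply Lemma \ref{cert}(ii) to the quadratic forms $|f_i|^2$ on the $N$-dimensional real space $\CC_A^N$.
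\end{proof}

By \eqref{dict}, Theorems \ref{first}, \ref{second} and \ref{third} prove Theorem \ref{main}.

\begin{rem}\label{zero}
For bandlimited windows, some care in choosing the samples is unavoidable. Let $L=1$ and suppose that $\widehat\bw$ has a zero. Choose $\iota$ with $g_0=0$. Then $|\ell_{n,a}(x)|^2$ is a trigonometric polynomial in $a$ of degree at most $n-1$. So all $N$ measurements in row $n$ are determined by $2n-1\le N-1$ of them. By Theorem \ref{third}, this row together with any one further sample is a set of $N+1$ samples that fails.
\end{rem}

\section{Conclusion}

For $N\ge7$, the least number of STFT measurements that determine a generic analytic signal up to a sign is $N+1$. This number is attained by each bandlimited window satisfying \eqref{window}, on an explicit sampling set with $2r+1$ time positions. For a generic window it is attained on every sampling set. We have not addressed efficient or noise-robust reconstruction from this minimal amount of data.

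\end{document}
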